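\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\noi}{\noindent}

\begin{document}

\title{Extremal Sources for the Rate Loss of the Nonanticipative Rate Distortion Function\\ under Hamming Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks for which stationary source the nonanticipative Rate Distortion Function (RDF) most exceeds the classical RDF at the same Hamming distortion $D$. For every alphabet size $q$, the largest Rate Loss (RL) is shown to be within 2 bits of $\kappa(D)\log q$, where $\kappa$ is explicit, equals $D(1-\sqrt D)$ for $D\le\frac12$, and has maximum $\frac{4}{27}$. At every $D$, symmetric first-order Markov sources come within 4 bits of the worst of all stationary sources. The same bounds hold for deterministic causal codes.

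More generally, the nonanticipative curve as a whole is shown to give a \emph{lower} bound on the classical curve, computed by iterating a one-dimensional map. For every admissible shape of the nonanticipative curve, one renewal-type source attains this bound at all distortions simultaneously, to first order as the alphabet grows or the distortion scale shrinks. For binary sources and $D\to0$, the worst RL is asymptotic to $D\log(1/D)$, and the Binary Symmetric Markov Source (BSMS) reaches asymptotically half of it.
\end{abstract}

\section{Introduction}

In classical lossy compression, each reproduction symbol may depend on the whole source block \cite{berger}. In nonanticipative compression it may depend only on the source symbols seen so far \cite{gp,ng}. For sources with memory this restriction generally raises the rate, and the increase is called the Rate Loss (RL).

Stavrou, Kourtellaris and Charalambous \cite[Section IV-B]{skc} computed the nonanticipative Rate Distortion Function (RDF) of the Binary Symmetric Markov Source with transition probability $p$, BSMS($p$), under Hamming distortion:
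\begin{align}
R^{na}(D)=h(p*D)-h(D),\qquad 0\le D\le\tfrac12. \label{bsms}
\end{align}
Here $h$ is the binary entropy, $p*D=p+D-2pD$, and logarithms are to base 2. They combined (\ref{bsms}) with Gray's lower bound \cite{gray} on the classical RDF $R(D)$, maximized over $p$ and $D$, and concluded that $R^{na}(D)-R(D)$ is at most $0.2144$ bit within this family.

In this paper the maximization runs over \emph{all} stationary sources on an alphabet of $q$ letters:
\begin{align}
\Delta_q(D)\triangleq\sup_{\text{stationary $q$-ary sources}}\big\{R^{na}(D)-R(D)\big\}. \label{Delta}
\end{align}
The distortion is Hamming throughout. We address two questions.
\begin{description}
\item[\bf(a)] How large is $\Delta_q(D)$, and is the symmetric Markov source, usually chosen because it is tractable, also the worst source?
\item[\bf(b)] Given the entire curve $R^{na}(\cdot)$ of a source, how small can its curve $R(\cdot)$ be?
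\end{description}

\subsection{Motivation for the Worst-Case Rate Loss}

The first motivation is that the classical RDF of a finite alphabet source with memory is rarely known, so the RL usually has to be bounded without it. The best general bound on (\ref{Delta}) that we know comes from adding memoryless noise to the source. This is Zamir's argument for the Wyner--Ziv problem \cite{zamir}, and it applies here because a memoryless test channel is nonanticipative. For $q=2$ it gives $h(D*D)-h(D)$, whose maximum is the same number $0.2144$. For large $q$ it gives
\begin{align}
\Delta_q(D)\le D(1-D)\log q+O(1), \label{old}
\end{align}
with largest coefficient $\frac14$. Such a channel makes no use of prediction, which suggests that (\ref{old}) can be improved.

The second motivation is that $R^{na}(D)$ is used in \cite{skc} as a computable upper bound on $R(D)$. An answer to question (b) tells how loose that bound can be, and turns the same curve into a lower bound.

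\subsection{Summary of Main Results and Related Literature}

\noi{\bf Worst-Case RL.} In Section~\ref{sec:worst} we prove that, for all $q\ge2$ and $D\in[0,1]$,
\begin{align}
\big|\Delta_q(D)-\kappa(D)\log q\big|\le2,\qquad
\kappa(D)\triangleq\sup_{0<\beta\le1}\ \inf_{k\ge1}\Big\{\beta(1-D)-\frac{1-(1-\beta)^k-D}{k}\Big\}, \label{kappa}
\end{align}
where $k$ ranges over integers. We have $\kappa(D)=D(1-\sqrt D)$ for $D\le\frac12$, and $\max_D\kappa(D)=\kappa(\frac49)=\frac4{27}$. The lower bound in (\ref{kappa}) is attained within the family of $q$-ary symmetric Markov sources. The upper bound is achieved by deterministic causal codes.

\smallskip
\noi{\bf Lower Bound on the Classical RDF.} Suppose that $R^{na}(\delta x)\ge\delta\log(q/\delta)\,g(x)$, where $\delta\in(0,1]$ is a distortion scale and $g$ is convex, 1-Lipschitz, and vanishes exactly on $[1,\infty)$. Set
\begin{align}
s_0=0,\qquad s_{k+1}=s_k+g(s_k),\qquad g^\flat(x)\triangleq\sup_{k\ge1}\frac{s_k-x}{k}. \label{flat}
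\end{align}
In Section~\ref{sec:lower} we show that $R(\delta x)\ge\delta\log(q/\delta)\,(g^\flat(x)-o(1))$ as $q/\delta\to\infty$, with an explicit error term. In Section~\ref{sec:extremal} we construct, for every such $g$, a source that meets both the hypothesis and the conclusion to first order. This answers (b) for large alphabets, and for every fixed alphabet at small distortion.

\smallskip
\noi{\bf Binary Sources.} In subsection~\ref{sec:small} we show that $\Delta_2(D)\sim D\log(1/D)$ as $D\to0$, whereas the largest RL of BSMS($p$) over all $p$ is asymptotic to $\frac12D\log(1/D)$. Thus the symmetric Markov family is extremal to first order for large alphabets, and is not extremal for the binary alphabet. We do not determine $\Delta_q(D)$ exactly for fixed $q$ and $D$. In particular, we do not improve the number $0.2144$.

\smallskip
\noi{\bf Related Literature.} For squared error, Linder and Zamir \cite{lz} determined the RL of causal codes at high resolution, and Derpich and {\O}stergaard \cite{do} bounded $R^{na}(D)-R(D)$ by half a bit for Gaussian sources. Cont and Heidari \cite{ch} bound the cost of causality by one bit for real-valued sources under a pathwise error constraint. Atay, Chandrasekaran and Kostina \cite{ack} bound the rate of causal schemes in terms of the nonanticipative RDF itself. None of these results addresses (\ref{Delta}) or question (b).

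Our method is related to the ski rental problem \cite{kmmo}: accepting an error is like renting, and describing a symbol that may persist is like buying. The device of spending a fixed budget on each arrival and charging it to the offline solution is taken from the water-filling analysis of Wang and Wong \cite{ww}. Submodular versions appear in \cite{ww2,zc,hjpsz}. Those works bound competitive ratios for given combinatorial costs. Here the costs are entropies that depend on the coders themselves, the offline solution is an arbitrary test channel, and the result is a relation between two curves.

\section{Nonanticipative RDF, Causal Codes, and Profiles}

This section fixes the three rate functions that we compare and records the elementary properties of (\ref{flat}).

\subsection{Rate Functions}

Let $\{X_t:t\ge1\}$ be a stationary source on $\mathcal X=\{0,\ldots,q-1\}$, $q\ge2$, and write $X^n=(X_1,\ldots,X_n)$. Ergodicity is not assumed. A reproduction $Y^n\in\mathcal X^n$ has distortion $\frac1n\sum_t\Pb\{X_t\ne Y_t\}$. It is \emph{nonanticipative} if $P_{Y^n|X^n}=\prod_tP_{Y_t|Y^{t-1},X^t}$. Equivalently, it can be realized as
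\begin{align}
Y_t=\phi_t(X^t,W),\qquad W\text{ independent of the source}. \label{rep}
\end{align}

\begin{definition}[Rate functions]
Among reproductions with distortion at most $D$,
\begin{itemize}
\item[(1)] $R_n(D)$ is the infimum of $\frac1nI(X^n;Y^n)$;
\item[(2)] $R^{na}_n(D)$ is the infimum of $\frac1nI(X^n;Y^n)$ over nonanticipative $Y^n$;
\item[(3)] $R^c_n(D)$ is the infimum of $\frac1nH(Y^n|W)$ over realizations (\ref{rep}).
\end{itemize}
Their limits as $n\to\infty$ are $R(D)$, $R^{na}(D)$ and $R^c(D)$.
\end{definition}

Coding adjacent blocks separately gives subadditivity, so each limit exists and equals the infimum over $n$. All these functions are convex and nonincreasing on $[0,\infty)$ and vanish at $D=1$. Since $I(X^n;Y^n)\le I(X^n;Y^n|W)=H(Y^n|W)$,
\begin{align*}
R(D)\le R^{na}(D)\le R^c(D).
\end{align*}
All three equal the entropy rate at $D=0$.

The variable $W$ only selects one of finitely many deterministic causal coders. Using these coders on successive blocks in the corresponding proportions, followed by entropy coding, shows that $R^c(D)$ is achievable by deterministic causal codes in the sense of \cite{ng}. We write $\Delta^c_q(D)$ for (\ref{Delta}) with $R^c$ in place of $R^{na}$. Upper bounds on the RL will be proved for $R^c$ and lower bounds for $R^{na}$, so each holds for both.

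\subsection{Profiles}

\begin{definition}[Profile]
A profile is a convex 1-Lipschitz function $g:[0,\infty)\to[0,\infty)$ that is positive on $[0,1)$ and zero on $[1,\infty)$. With $s_k$ and $g^\flat$ as in (\ref{flat}), define
\begin{align*}
r_k\triangleq g(s_k)=s_{k+1}-s_k,\qquad x_k\triangleq s_k-kr_k,\qquad k\ge0.
\end{align*}
\end{definition}

The Lipschitz condition reflects a property of every source. By convexity and Fano's inequality, $R^{na}(D)-R^{na}(D')\le(D'-D)\log q+1$ whenever $D\le D'$.

\begin{lemma}[Shape of $g^\flat$]\label{lem:shape}
We have $s_k\uparrow1$, $r_k\downarrow0$, $r_k\le\frac1{k+1}$, $x_0=0$ and $x_k\uparrow1$. On $[0,1)$ the graph of $g^\flat$ is the polygon through the points $(x_k,r_k)$, $k\ge0$, and $g^\flat=0$ on $[1,\infty)$.
\end{lemma}
\begin{proof}
Since $g(x)\le1-x$ on $[0,1]$, the sequence $s_k$ stays in $[0,1]$ and increases to a zero of $g$, which must be 1. Hence $r_k$ is nonincreasing with sum 1, which gives $r_k\le\frac1{k+1}$ and $kr_k\to0$. Also $x_k-x_{k-1}=k(r_{k-1}-r_k)\ge0$.

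The sequence $s_j$ is concave, so $s_j\le x_k+jr_k$ for all $j$, with equality for $j=k$ and $j=k+1$. Therefore the $k$th line in (\ref{flat}) is the largest at both $x_{k-1}$ and $x_k$, where its values are $r_{k-1}$ and $r_k$. For $x\ge1$ the terms in (\ref{flat}) are nonpositive and tend to 0.
\end{proof}

\section{Lower Bound on the Classical RDF via the Nonanticipative RDF}\label{sec:lower}

In this section we construct an infinite sequence of nonanticipative coders that share one budget, and we compare their total rate with the classical RDF.

\subsection{Priority Coders}

Fix $n$ and $\delta\in(0,1]$, and let $L=\log(q/\delta)\ge1$. Let $\{W_{i,t}\}$ be independent, uniform on $[0,1)$, and independent of the source. The outputs $Y_{i,t}$ of coders $i=1,2,\ldots$ are defined by induction on $t$. Write $Y_i^t=(Y_{i,1},\ldots,Y_{i,t})$.

\smallskip
\noi{\bf Prediction.} Let $P_{i,t}(x)=\Pb\{X_t=x\,|\,Y_i^{t-1}\}$, and let $\hat X_{i,t}$ be the smallest letter that maximizes it.

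\smallskip
\noi{\bf Price.} Set $\ell_{i,t}(\hat X_{i,t})=0$, and $\ell_{i,t}(x)=\min\{L,-\log P_{i,t}(x)\}$ for $x\ne\hat X_{i,t}$. In the second case $P_{i,t}(x)\le\frac12$, so $1\le\ell_{i,t}(x)\le L$.

\smallskip
\noi{\bf Budget.} At each time, $L$ bits are handed out in the order $i=1,2,\ldots$. Coder $i$ receives
\begin{align*}
b_{i,t}=\min\Big\{\ell_{i,t}(X_t),\ L-\sum_{j<i}b_{j,t}\Big\}.
\end{align*}

\noi{\bf Output.} Set $Y_{i,t}=X_t$ if $W_{i,t}\,\ell_{i,t}(X_t)<b_{i,t}$, and $Y_{i,t}=\hat X_{i,t}$ otherwise.

\smallskip
Each $Y_i^n$ has the form (\ref{rep}), because coder $i$ can simulate coders $1,\ldots,i-1$. Define
\begin{align*}
H_i\triangleq\frac1nH(Y_i^n),\qquad S_0\triangleq0,\qquad S_k\triangleq\frac{H_1+\cdots+H_k}{L}.
\end{align*}
The budget has two effects. A coder errs only to the extent that the coders ahead of it have spent, so its distortion is controlled by their rates. In addition, each error of a noncausal reproduction is charged at most $L$ bits by all the coders together. The next lemma makes both statements precise.

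\begin{lemma}[Priority coders]\label{lem:coders}
For all $k\ge1$, $D\ge0$ and $\epsilon\in(0,\frac13]$,
\begin{align}
R^c_n(S_{k-1})&\le L(S_k-S_{k-1}), \label{A}\\
LS_k&\le LD+k\big(R_n(D)+2\big), \label{B}\\
(1-3\epsilon)LS_k&\le LD+k\Big(R_n(D)+(D+S_{k-1}+\delta)\log\frac2\epsilon\Big). \label{C}
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:coders}.
\end{proof}

\subsection{Comparison of the Two Curves}

\begin{theorem}[Lower bound on $R(D)$]\label{thm:compare}
Let $g$ be a profile, $\delta\in(0,1]$, $L=\log(q/\delta)$ and $c\ge0$. Suppose that a stationary $q$-ary source satisfies
\begin{align}
R^c(\delta x)\ge\delta\big(Lg(x)-c\big)\quad\text{for all }x\ge0, \label{hyp}
\end{align}
as it does if the same inequality holds for $R^{na}$. Then
\begin{align*}
R(\delta x)\ge\delta\big(Lg^\flat(x)-c\big)-\min\big\{2,\ \delta(9+3\log L)\big\}\quad\text{for all }x\ge0.
\end{align*}
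\end{theorem}
\begin{proof}
Fix $n$, $k$ and $x$, and put $\sigma_j=S_j/\delta$. Since $R^c_n\ge R^c$, inequalities (\ref{A}) and (\ref{hyp}) give
\begin{align*}
\sigma_j\ge\sigma_{j-1}+g(\sigma_{j-1})-c/L.
\end{align*}
The map $\sigma\mapsto\sigma+g(\sigma)$ is nondecreasing and 1-Lipschitz. By induction,
\begin{align*}
\sigma_k\ge y\triangleq s_k-kc/L.
\end{align*}
It suffices to prove that
\begin{align}
R_n(\delta x)\ge\delta L\,\frac{y-x}{k}-\min\big\{2,\ \delta(9+3\log L)\big\}, \label{goal}
\end{align}
because we can then take the supremum over $k$ and let $n\to\infty$. We may assume that $x<y$. Note that $y\le1$.

Inequality (\ref{B}) with $D=\delta x$ gives (\ref{goal}) with error 2. For the other error term, let $j$ be the first index with $\sigma_j\ge y$. Then $1\le j\le k$ and $S_{j-1}\le\delta$. Apply (\ref{C}) at index $j$ with $\epsilon=1/(3L)$ to obtain
\begin{align*}
(L-1)\delta y\le L\delta x+k\big(R_n(\delta x)+3\delta\log(6L)\big).
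\end{align*}
Since $y/k\le1$ and $1+3\log6<9$, (\ref{goal}) follows.
\end{proof}

\begin{remark}
The term $k=1$ of $g^\flat$ uses only $R^{na}(0)$, the entropy rate. To first order it is the Shannon lower bound \cite{wz}. The terms $k\ge2$ use the nonanticipative RDF at positive distortions.
\end{remark}

\section{Extremal Sources and Examples}\label{sec:extremal}

In this section we show that $g^\flat$ cannot be increased in Theorem~\ref{thm:compare}, for any profile and at any point.

\subsection{Renewal and Burst Sources}

Given a profile $g$, let $\tau$ be a positive integer random variable with $\Pb\{\tau>k\}=r_k/r_0$. Its mean is $\mu=1/r_0$, and
\begin{align}
\Pb\{\tau>k\}=\mu r_k,\qquad \E\min\{\tau,k\}=\mu s_k,\qquad \E\big[\tau\one\{\tau\le k\}\big]=\mu x_k. \label{tau}
\end{align}

\begin{definition}[Renewal and burst sources]
Let $\delta\in(0,1]$ and $\mathcal V\subseteq\mathcal X$. Cut the time axis into independent and identically distributed segments, and take the stationary version of this process. With probability $\lambda$ a segment is a \emph{burst}: its length is distributed as $\tau$, and all its symbols equal one independent label, uniform on $\mathcal V$. Otherwise the segment is the single symbol 0. The parameter $\lambda$ is fixed by $\lambda\mu/(1-\lambda+\lambda\mu)=\delta$, so that bursts occupy a fraction $\delta$ of the time.
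\begin{itemize}
\item[(1)] The \emph{renewal source} of $g$ is the case $\delta=1$, $\mathcal V=\mathcal X$.
\item[(2)] The \emph{burst source} of $(g,\delta)$ is the case $\mathcal V=\mathcal X\setminus\{0\}$.
\end{itemize}
\end{definition}

Since $\mu\ge1$, we have $\lambda\le\delta$. A burst starts at any given time with probability $\delta/\mu$.

To see where the two curves come from, suppose that a coder describes only the bursts longer than $k$, at a rate close to $\delta Lr_k$. A noncausal coder then errs only on the short bursts, with distortion at most $\delta x_k$. A causal coder has to wait $k$ samples in every burst, which raises this to $\delta s_k$. The next theorem shows that no nonanticipative test channel avoids this cost.

\begin{theorem}[Extremal sources]\label{thm:extremal}
Let $g$ be a profile and $q\ge2$. The following hold for all $x\ge0$.
\begin{itemize}
\item[(1)] The renewal source of $g$ satisfies
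\begin{align*}
R^{na}(x)\ge g(x)\log q-1,\qquad R(x)\le g^\flat(x)\log q+1.
\end{align*}
\item[(2)] For $\delta\in(0,1]$ and $L=\log(q/\delta)$, the burst source of $(g,\delta)$ satisfies
\begin{align*}
R^{na}(\delta x)\ge\delta\big(Lg(x)-4\sqrt L\big),\qquad R(\delta x)\le\delta\big(Lg^\flat(x)+3\big).
\end{align*}
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:extremal}.
\end{proof}

For instance, consider the class of all stationary $q$-ary sources with $R^{na}\ge g\log q-1$. By Theorems~\ref{thm:compare} and~\ref{thm:extremal}, the renewal source of $g$ belongs to this class, and its classical RDF is within 4 bits of the least in the class at every distortion.

\subsection{Example: Symmetric Markov Source (SMS($q,\beta$))}

At each time, SMS($q,\beta$) redraws its symbol uniformly from $\mathcal X$ with probability $\beta\in(0,1]$, and otherwise repeats it. Thus SMS($2,\beta$) is BSMS($\beta/2$). It is the renewal source of the linear profile $g_\beta(x)=\beta(1-x)^+$, for which
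\begin{align*}
s_k=1-(1-\beta)^k,\qquad r_k=\beta(1-\beta)^k,\qquad x_k=1-(1+k\beta)(1-\beta)^k.
\end{align*}
Let $f_\beta\triangleq g_\beta-g_\beta^\flat$. By (\ref{kappa}), $\kappa=\sup_\beta f_\beta$ on $[0,1]$. By Lemma~\ref{lem:shape}, $f_\beta$ is linear between consecutive points $x_k$, vanishes at 1, and satisfies
\begin{align}
f_\beta(x_k)=k\beta^2(1-\beta)^k,\qquad\text{in particular}\qquad f_\beta(\beta^2)=\beta^2(1-\beta). \label{vertex}
\end{align}

\section{Worst-Case Rate Loss}\label{sec:worst}

We now evaluate (\ref{Delta}), first up to an absolute constant and then to first order at small distortion.

\subsection{Extremality of the Symmetric Markov Source}

Let $\Delta_q^{SMS}(D)$ be the supremum of $R^{na}(D)-R(D)$ over the sources SMS($q,\beta$), $0<\beta\le1$.

\begin{theorem}[Worst-case RL]\label{thm:worst}
For all $q\ge2$ and $D\in[0,1]$,
\begin{align}
\kappa(D)\log q-2\le\Delta_q^{SMS}(D)\le\Delta_q(D)\le\Delta_q^c(D)\le\kappa(D)\log q+2. \label{chain}
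\end{align}
For $0<D\le\frac12$, $\kappa(D)=D(1-\sqrt D)$, attained at $\beta=\sqrt D$. The maximum of $\kappa$ over $[0,1]$ is $\frac4{27}$, attained at $D=\frac49$, $\beta=\frac23$.
\end{theorem}
\begin{proof}
The first inequality is Theorem~\ref{thm:extremal}(1) for $g=g_\beta$. The next two are immediate.

\smallskip
\noi{\it Upper bound.} Take any stationary source, and use Lemma~\ref{lem:coders} with $\delta=1$ and $L=\log q$. Since $\kappa\ge0$, we may assume $0<D<1$ and $R^c(D)>0$. The convex function $R^c/L$ vanishes at 1, so it has a supporting line at $D$ of the form $x\mapsto\beta(w-x)$, with $\beta>0$ and $D<w\le1$.

If $\beta>1$, then $R^c(0)\ge R^c(D)+LD$. Inequalities (\ref{A}) and (\ref{B}) with $k=1$ give $R^c(0)\le LD+R(D)+2$. Hence the RL is at most 2.

If $\beta\le1$, then (\ref{A}) gives $w-S_k\le(1-\beta)(w-S_{k-1})$, so $S_k\ge w(1-(1-\beta)^k)$. Substituting into (\ref{B}) and letting $n\to\infty$, we obtain for every $k$
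\begin{align*}
\frac{R^c(D)-R(D)-2}{L}\le\beta(w-D)-\frac{w\big(1-(1-\beta)^k\big)-D}{k}.
\end{align*}
The right side is nondecreasing in $w$, because $1-(1-\beta)^k\le k\beta$. Set $w=1$ and take the infimum over $k$. The result is $f_\beta(D)\le\kappa(D)$, which proves (\ref{chain}).

\smallskip
\noi{\it Evaluation of $\kappa$.} Let $0<D\le\frac12$ and $u=\sqrt D$. By (\ref{vertex}), $f_u(D)=D(1-u)$. For other values of $\beta$ there are three cases.
\begin{itemize}
\item If $\beta\ge u$, the term $k=1$ in (\ref{kappa}) gives $f_\beta(D)\le D(1-\beta)\le D(1-u)$.
\item If $2D-u\le\beta\le u$, then $|\beta-D|\le u-D$, and the term $k=2$ gives
\begin{align*}
f_\beta(D)\le\tfrac12(\beta-D)^2+\tfrac12D(1-D)\le D(1-u).
\end{align*}
\item If $\beta<2D-u$, then, since $2u^2\le1$,
\begin{align*}
f_\beta(D)\le\beta(1-D)\le u(2u^2+u-1)(1-u)\le D(1-u).
\end{align*}
\end{itemize}
Finally, by (\ref{vertex}), $\sup_D\kappa(D)=\sup_{k,\beta}k\beta^2(1-\beta)^k$. For fixed $k\ge1$ the maximum is at $\beta=2/(k+2)$ and equals $\frac{4k}{(k+2)^2}(1+\frac2k)^{-k}$. This is $\frac4{27}$ for $k=1$, and at most $\frac12\cdot\frac14$ for $k\ge2$.
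\end{proof}

\begin{remark}[Zero delay and finite lookahead]\
\begin{itemize}
\item[(1)] A deterministic causal coder becomes a zero-delay variable-length code if $Y_t$ is sent with a Shannon code conditioned on $Y^{t-1}$. This adds at most one bit per sample. Hence such codes achieve $R(D)+\kappa(D)\log q+3$ for every stationary source.
\item[(2)] A fixed lookahead does not reduce the coefficient $\kappa(D)$. Suppose that $Y_t$ may depend on $X^{t+m}$, and interleave $m+1$ independent copies of SMS($q,\beta$). The resulting source is stationary and has the same classical RDF. The reproduction of each copy is nonanticipative for that copy, with the other copies included in $W$. By independence, the total mutual information is at least the sum over the copies. The lower bound in (\ref{chain}) therefore persists.
\end{itemize}
\end{remark}

\subsection{Small Distortion and the BSMS($p$)}\label{sec:small}

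When $D\log q$ is small, the constant in (\ref{chain}) dominates. Burst sources cover this range.

\begin{theorem}[First-order RL]\label{thm:small}\
\begin{itemize}
\item[(1)] As $q/D\to\infty$ with $q\ge2$ and $0<D\le\frac12$, both $\Delta_q(D)$ and $\Delta_q^c(D)$ equal
\begin{align*}
(1+o(1))\,D(1-\sqrt D)\log\frac qD.
\end{align*}
In particular, $\Delta_2(D)\sim D\log(1/D)$ as $D\to0$.
\item[(2)] For the sources BSMS($p$), as $D\to0$,
\begin{align*}
\sup_{0\le p\le1}\big\{R^{na}(D)-R(D)\big\}=\big(\tfrac12+o(1)\big)D\log\frac1D.
\end{align*}
\end{itemize}
\end{theorem}
\begin{proof}
(1) Passing to subsequences, we may assume that $D$ is bounded away from 0 or tends to 0. In the first case $q\to\infty$, and Theorem~\ref{thm:worst} applies. Suppose that $D\to0$. By Fano's inequality, every source satisfies
\begin{align*}
R^c(D)-R(D)\le R(0)-R(D)\le h(D)+D\log q\le D\log(eq/D).
\end{align*}
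Conversely, fix $\beta\in(0,1)$. Apply Theorem~\ref{thm:extremal}(2) with $g=g_\beta$, $\delta=D/\beta^2$ and $x=\beta^2$. By (\ref{vertex}),
\begin{align*}
\Delta_q(D)\ge D\Big((1-\beta)L-\frac{4\sqrt L+3}{\beta^2}\Big),\qquad L=\log\frac qD+2\log\beta.
\end{align*}
Let $D\to0$ and then $\beta\to0$.

(2) See Appendix~\ref{app:bsms}.
\end{proof}

\section{Conclusion}

Under Hamming distortion, the nonanticipative RDF bounds the classical RDF from below as well as from above. The lower bound is given by the transform $g\mapsto g^\flat$, and renewal and burst sources show that this transform is exact to first order when the alphabet is large or the distortion scale is small. The largest RL over all stationary $q$-ary sources and all distortions is $\frac4{27}\log q$ to within 2 bits, and a symmetric Markov source attains the leading term. For the binary alphabet the symmetric Markov family is not extremal at small distortion. The exact value of $\sup_D\Delta_2(D)$ remains open.

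\appendices

\section{Proof of Lemma~\ref{lem:coders}}\label{app:coders}

Let $U^n$ be a reproduction that attains $R_n(D)$, chosen so that $(X^n,U^n)$ is independent of $\{W_{i,t}\}$. Let $\mathcal F_t$ be generated by $X^n$, $U^n$ and all $W_{j,t'}$ with $t'<t$. The predictions, prices and budgets at time $t$ are $\mathcal F_t$-measurable, and $W_{i,t}$ is independent of $\mathcal F_t$. Let $D_i$ be the distortion of coder $i$.

\smallskip
\noi{\it Proof of (\ref{A}).} If $\ell_{i,t}(X_t)=0$, then $b_{i,t}=0$ and $Y_{i,t}=\hat X_{i,t}=X_t$. Otherwise $Y_{i,t}=X_t$ with conditional probability $b_{i,t}/\ell_{i,t}(X_t)$. In both cases
\begin{align}
\E\big[\ell_{i,t}(Y_{i,t})\,\big|\,\mathcal F_t\big]=b_{i,t}. \label{spend}
\end{align}
An error is possible only if $b_{i,t}<\ell_{i,t}(X_t)$. In that case $b_{i,t}=L-\sum_{j<i}b_{j,t}$, and the conditional error probability is $1-b_{i,t}/\ell_{i,t}(X_t)\le1-b_{i,t}/L$. Hence
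\begin{align}
\Pb\{Y_{i,t}\ne X_t\,|\,\mathcal F_t\}\le\frac1L\sum_{j<i}b_{j,t}. \label{err}
\end{align}
A letter $x\ne\hat X_{i,t}$ is output only when $X_t=x$, so $\Pb\{Y_{i,t}=x\,|\,Y_i^{t-1}\}\le P_{i,t}(x)$. Thus $\ell_{i,t}(x)\le-\log\Pb\{Y_{i,t}=x\,|\,Y_i^{t-1}\}$ for every $x$. Since nonzero prices are at least 1, (\ref{spend}) gives
\begin{align}
\frac1n\sum_t\Pb\{Y_{i,t}\ne\hat X_{i,t}\}\le\frac1n\sum_t\E b_{i,t}\le H_i. \label{price}
\end{align}
By (\ref{err}) and (\ref{price}), $D_i\le S_{i-1}$. Conditioning reduces entropy, so $R^c_n(S_{i-1})\le H_i=L(S_i-S_{i-1})$. This is (\ref{A}).

\smallskip
\noi{\it Proof of (\ref{B}).} Since $U^n\leftrightarrow X^n\leftrightarrow Y_i^n$ is a Markov chain,
\begin{align}
nH_i=I(Y_i^n;U^n)+H(Y_i^n|U^n)\le nR_n(D)+\sum_tH(Y_{i,t}\,|\,Y_i^{t-1},U_t). \label{split}
\end{align}
Let $\epsilon\in(0,1]$. Given $(Y_i^{t-1},U_t)$, assign weight 1 to the letter $U_t$ and weight $\epsilon2^{-\ell_{i,t}(x)}$ to every other letter $x$. For $x\ne\hat X_{i,t}$ we have $2^{-\ell_{i,t}(x)}\le P_{i,t}(x)+2^{-L}$, and $q2^{-L}=\delta$. The total weight therefore satisfies
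\begin{align}
Z_{i,t}\le1+\epsilon\Big(\one\{\hat X_{i,t}\ne U_t\}+1-P_{i,t}(\hat X_{i,t})+\delta\Big). \label{Z}
\end{align}
Gibbs' inequality, applied to the normalized weights, gives
\begin{align*}
H(Y_{i,t}\,|\,Y_i^{t-1},U_t)\le\E\log Z_{i,t}+\Pb\{Y_{i,t}\ne U_t\}\log\frac1\epsilon+\E\big[\ell_{i,t}(Y_{i,t})\one\{Y_{i,t}\ne U_t\}\big].
\end{align*}
The price $\ell_{i,t}(Y_{i,t})$ vanishes unless $Y_{i,t}=X_t$. By (\ref{spend}), the last term therefore equals $\E[b_{i,t}\one\{X_t\ne U_t\}]$. Its sum over all $i$ is at most $L\,\Pb\{X_t\ne U_t\}$. Summing (\ref{split}) over $i\le k$ yields
\begin{align}
LS_k\le LD+kR_n(D)+\sum_{i\le k}\eta_i,\qquad
\eta_i\triangleq\frac1n\sum_t\E\log Z_{i,t}+(D+D_i)\log\frac1\epsilon. \label{master}
\end{align}
For $\epsilon=1$, (\ref{Z}) gives $Z_{i,t}\le4$ and so $\eta_i\le2$. This is (\ref{B}).

\smallskip
\noi{\it Proof of (\ref{C}).} Let $\epsilon\le\frac13$. By (\ref{price}), the time average of $\E[1-P_{i,t}(\hat X_{i,t})]=\Pb\{X_t\ne\hat X_{i,t}\}$ is at most $H_i+D_i$. The time average of $\Pb\{\hat X_{i,t}\ne U_t\}$ is then at most $H_i+D_i+D$. Using (\ref{Z}) and $\log(1+z)\le\frac32z$ for $z\ge0$,
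\begin{align*}
\eta_i\le\tfrac32\epsilon\,(2H_i+2D_i+D+\delta)+(D+D_i)\log\frac1\epsilon
\le3\epsilon H_i+(D+D_i+\delta)\log\frac2\epsilon.
\end{align*}
Insert this into (\ref{master}) and use $D_i\le S_{k-1}$ for $i\le k$.\qed

\section{Proof of Theorem~\ref{thm:extremal}}\label{app:extremal}

For $x\ge1$ all the claims are immediate, because the all-zero reproduction has distortion at most $\delta$. Let $x<1$.

\smallskip
\noi{\it Upper bounds on $R$.} By Lemma~\ref{lem:shape} and the convexity of $R$, it suffices to treat $x=x_k$. Call a burst \emph{kept} if its length exceeds $k$. Let $U_t=X_t$ inside kept bursts and $U_t=0$ elsewhere. By (\ref{tau}), the distortion is at most $\delta x_k$, and a kept burst starts at a given time with probability $\delta r_k$. We bound $I(X^n;U^n)\le H(U^n)$. The two segments at the ends of the block contribute $o(n)$ bits.

For the renewal source, describe the segment boundaries with one bit per sample, and then the labels of the kept bursts. The rate is at most $1+r_k\log q$.

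For the burst source, describe the starting times and the labels of the kept bursts. Then use one bit for each sample of a kept burst to say whether the burst ends there. The rate is at most
\begin{align*}
h(\delta r_k)+\delta r_k\log q+\delta\le\delta\Big(r_kL+r_k\log\frac e{r_k}+1\Big)\le\delta(r_kL+3).
\end{align*}

\noi{\it Lower bounds on $R^{na}$.} We treat both sources together. Generate the source from independent variables $\xi$, $J_1,J_2,\ldots$, $\tau_1,\tau_2,\ldots$ as follows. The variable $\xi$ specifies the remainder of the segment that contains time 0. Each $\tau_t$ is distributed as $\tau$. Each $J_t$ takes every value in $\mathcal V$ with probability $\lambda/|\mathcal V|$, and otherwise takes an idle value outside $\mathcal X$. If a segment starts at time $t$, it is a burst with label $J_t$ and length $\tau_t$ when $J_t\in\mathcal V$, and it is a single 0 otherwise. Let $B_t$ be the event that a burst starts at $t$, so that $\Pb(B_t)=\delta/\mu$.

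Let $Y^n$ be of the form (\ref{rep}) with distortion at most $\delta x$, and take $W$ independent of all the variables above. Fix $K\in\{1,2,\ldots,\infty\}$, with the convention $r_\infty=0$. If a segment starts at $t$, define the list
\begin{align*}
\mathcal L_t=\mathcal V\cap\big\{Y_j:\ t\le j<t+\min\{\tau_t,K\},\ j\le n\big\}.
\end{align*}
Otherwise let $\mathcal L_t$ be empty.

\smallskip
\noi{\it Step 1: reproducing a label requires information.} Put $\Theta=(\xi,\tau_1,\ldots,\tau_n)$ and $V_t=(Y^n,\Theta,J^{t-1})$. The list $\mathcal L_t$ is a function of $V_t$. By data processing and independence,
\begin{align*}
I(X^n;Y^n)\ge I(\Theta,J^n;Y^n)\ge I(J^n;Y^n|\Theta)=\sum_tI(J_t;V_t).
\end{align*}
Let $\Lambda=\log(|\mathcal V|/\lambda)$. Given $V_t$, apply Gibbs' inequality to the weights $\Pb\{J_t=v\}\,2^{\Lambda\one\{v\in\mathcal L_t\}}$, whose sum is at most $1+|\mathcal L_t|$. This gives
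\begin{align*}
I(J_t;V_t)\ge\Lambda\,\Pb\{J_t\in\mathcal L_t\}-\E\log(1+|\mathcal L_t|).
\end{align*}
Since $\log(1+m)\le m$ for integers $m\ge0$,
\begin{align}
I(X^n;Y^n)\ge\Lambda\sum_t\Pb\{J_t\in\mathcal L_t\}-\E\sum_t|\mathcal L_t|. \label{info}
\end{align}

\noi{\it Step 2: many labels must be reproduced.} On $B_t$, feed the coder the sequence $X^{t-1},J_t,J_t,\ldots$, with the same $W$. Let $t+T_t$ be the first time in $[t,n]$ at which it outputs $J_t$, and set $T_t=n-t+1$ if there is no such time. Both $B_t$ and $T_t$ are determined by $(W,\xi,J^t,\tau_1,\ldots,\tau_{t-1})$, so they are jointly independent of $\tau_t$.

By nonanticipation, the actual outputs agree with these hypothetical outputs for as long as the burst lasts. The burst therefore contains at least $\min\{\tau_t,T_t\}$ errors up to time $n$. By (\ref{tau}),
\begin{align}
n\delta x\ge\delta\sum_t\E\big[s_{T_t}\,\big|\,B_t\big]. \label{wait}
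\end{align}
On $B_t$, the inequality $T_t<\min\{\tau_t,K\}$ implies $J_t\in\mathcal L_t$, unless $T_t=n-t+1$. In that exceptional case the burst contains time $n+1$, which happens for at most one $t$. Hence
\begin{align}
1+\sum_t\Pb\{J_t\in\mathcal L_t\}
&\ge\delta\sum_t\E\big[r_{T_t}\one\{T_t<K\}\,\big|\,B_t\big]\nonumber\\
&\ge\delta\sum_t\E\big[g(s_{T_t})-r_K\,\big|\,B_t\big]
\ge n\delta\big(g(x)-r_K\big). \label{hits}
\end{align}
The last step uses Jensen's inequality, (\ref{wait}), and the fact that $g$ is nonincreasing.

\smallskip
\noi{\it Step 3: list sizes.} For the renewal source, take $K=\infty$. Then $\Lambda=\log q$. The lists are drawn from disjoint segments, so $\sum_t|\mathcal L_t|\le n$. Inequalities (\ref{info}) and (\ref{hits}) give $R^{na}(x)\ge g(x)\log q-1$.

For the burst source, $\Lambda\ge\log((q-1)/\delta)\ge L-1\ge0$. Only nonzero outputs enter the lists, and each enters at most $K$ of them. The expected number of nonzero outputs is at most $n(\delta+\delta x)\le2n\delta$. Thus
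\begin{align*}
R^{na}(\delta x)\ge\delta\Big((L-1)\big(g(x)-r_K\big)-2K\Big)\ge\delta\Big(Lg(x)-1-\frac L{K+1}-2K\Big).
\end{align*}
With $K=\lfloor\sqrt L\rfloor$, the three subtracted terms sum to at most $4\sqrt L$.\qed

\section{Proof of Theorem~\ref{thm:small}(2)}\label{app:bsms}

Complementing every second symbol exchanges $p$ and $1-p$ and preserves both RDFs. The case $p=0$ is trivial, so let $0<p\le\frac12$. We use (\ref{bsms}) and the following result of Gray \cite{gray}:
\begin{align*}
R(D)\ge h(p)-h(D),\quad\text{with equality for}\quad D\le\tfrac12\Big(1-\sqrt{1-p^2/(1-p)^2}\Big).
\end{align*}
Write $M=\log(1/D)$, and let $D$ be small.

\smallskip
\noi{\it Lower bound.} Gray's threshold is at least $p^2/4$. For $p=2\sqrt D$ the RL therefore equals $h(p*D)-h(p)=(\frac12+o(1))DM$.

\smallskip
\noi{\it Upper bound for $p\ge\sqrt D/M$.} By the concavity of $h$, the RL is at most
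\begin{align*}
h(p*D)-h(p)\le D\log\frac1p\le\tfrac12DM+D\log M.
\end{align*}

\noi{\it Upper bound for $p<\sqrt D/M$.} We show that the RL is $O(D)$, with an absolute constant. Let $U^n$ be any reproduction with distortion at most $D$. We describe $X^n$ given $U^n$ by specifying the maximal intervals $[a,b]$ on which the two differ. The intervals that touch the ends of the block cost $O(\log n)$ bits.

Call $t$ a transition of a sequence if its symbols at $t-1$ and $t$ differ. For each remaining interval, each of $a$ and $b+1$ is a transition of exactly one of $X^n$ and $U^n$. Call the interval \emph{anchored} if at least one of them is a transition of $U^n$, and \emph{free} otherwise. The description has three parts.

First, the lengths of all the intervals are written in unary. This costs at most $D$ bits per sample on average.

Second, for each anchored interval we mark one transition of $U^n$ at its boundary, together with the side on which the interval lies. On average there are at most $n(p+2D)$ transitions of $U^n$ and at most $nD$ marks. Code each transition with probabilities $\theta/2$, $\theta/2$ and $1-\theta$, where $\theta=D/(p+2D)\le\frac12$. Since $-\log(1-\theta)\le2\theta$, the cost per sample is at most
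\begin{align*}
D\log\frac2\theta+2\theta(p+2D)=D\log\Big(1+\frac pD\Big)+O(D).
\end{align*}

Third, we give the starting points of the free intervals. Let $K=\lceil M\rceil$. A free interval of length at most $K$ requires two transitions of $X^n$ within distance $K$, and the expected number of such pairs is at most $nKp^2$. The expected number of longer intervals is at most $nD/K$. Free intervals thus have frequency at most $Kp^2+D/K\le3D/M$, and their starting points cost at most $h(3D/M)=O(D)$ bits per sample.

Together these bound $H(X^n|U^n)$, and we obtain
\begin{align*}
R(D)\ge h(p)-D\log\Big(1+\frac pD\Big)-O(D).
\end{align*}
On the other hand, the entropy of the distribution $(p,D,1-p-D)$ is at most $h(p)+h(D)$. By grouping, it is at least $h(p+D)+D\log(1+p/D)$. Therefore
\begin{align*}
R^{na}(D)\le h(p+D)-h(D)\le h(p)-D\log\Big(1+\frac pD\Big).
\end{align*}
The last two displays show that the RL is $O(D)$.\qed

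\end{document}
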